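# The Price of Unknown Intents: Minimax Rates under Intent Shift without Mappers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the intent-shift model for contextual bandits, logged and future contexts differ only in the frequencies of $K$ hidden intents. Given three conditionally independent intent classifiers, called mappers, a spectral method estimates the $K$ reweighting factors at a rate independent of the context space. We determine the cost of giving up the mappers.

Suppose there are $N$ contexts and a fixed, known number $K\ge2$ of intents, with disjoint supports, probabilities bounded below and separated reweighting factors. Let $m$ and $M$ be the smaller and the larger of the source and target sample sizes. The minimax error for the unordered set of factors has order

$$\min\left\{1,\ \frac1{\sqrt m}\Big(1+\frac Nm\Big)^{K-1}\Big(1+\frac{N}{M\log(eM/m)}\Big)^{K-2}\right\}.$$

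With equal sample sizes, a small constant error therefore takes $\Theta(N^{1-1/(4K-5)})$ samples. With equal sample sizes and logging probabilities bounded below, the value of a policy takes $\Theta(N^{2/3})$ samples for two intents and $\Theta(N/\log N)$ for three or more. A single imperfect mapper with unknown confusion matrix improves none of these equal-sample rates.

## 1. Introduction

Off-policy evaluation estimates the reward of a new policy from the log of an old one. When the population changes after the log is collected, the log must also be reweighted by the density ratio of the contexts. The manuscript *A Spectral Method for Off-Policy Evaluation in Contextual Bandits under Distribution Shift*, cited below as [Spec], makes this tractable by attributing the change to a hidden intent. Its Theorem 3.7 estimates the reweighting factor of every intent from $O(\epsilon^{-2})$ samples. This requires three conditionally independent mappers from contexts to intents, and the conclusion of [Spec] proposes learning the latent space from data instead.

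There is a reason to expect this to work. Under Assumption 3.1 of [Spec], different intents generate disjoint sets of contexts. The density ratio then takes only $K$ values, which are exactly the reweighting factors. So the factors are identifiable with no mapper, and the question is how many samples they need.

We answer this question on finite context spaces, for a fixed number of intents that are not rare and have separated factors. Theorem 3.3 gives a mapper-free estimator, and Theorem 4.1 gives a matching lower bound for all source and target sample sizes. With equal sample sizes, the lower bound survives the addition of one imperfect mapper. Since two independent, invertible mappers remove all dependence on $N$, the three mappers of [Spec] can be reduced to two and no further.

Theorem 4.3 gives the minimax rate for the policy value with equal sample sizes. It shows that three intents are already as hard as a shift with no latent structure. For $K\ge3$, the factors and mean rewards of all intents can be learned from polynomially fewer samples than it takes to evaluate one policy.

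### 1.1. Related Work

**Off-policy evaluation with many contexts.** For treatment effects with $N$ unstructured covariate values, Zeng et al. (2024) proved a lower bound of order $n^{-1/2}+N/(n\log n)$ on the root mean squared error. Tan and Syrgkanis (2026) matched it. Our upper bound on the value for $K\ge3$ is the counterpart of their result, and we claim no novelty for it. The hard instances of Zeng et al. let the propensity vary along a curve. Ours need only three values of the density ratio, and we show that two do not suffice.

**Domain adaptation.** Label-shift correction uses source labels (Lipton et al., 2018). Methods for latent shift use proxies together with concepts or several domains (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026). Identification from two independent classifiers and two populations goes back to Hui and Walter (1980); see Anandkumar et al. (2012) for the spectral argument.

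**Distribution testing.** Testing equality of two distributions takes $\Theta(N^{2/3})$ samples (Batu et al., 2000; Valiant, 2011; Chan et al., 2014), and Bhattacharya and Valiant (2015) treat unequal sample sizes. From this literature we borrow the device of hiding rare symbols behind frequent ones. Moment matching and Chebyshev bias correction come from work on the unseen (Valiant and Valiant, 2011; Wu and Yang, 2019).

**Moment methods for mixtures.** A mixture of $K$ coins can be learned from $2K-1$ tosses per coin, and not from fewer in general (Rabani et al., 2014). Our estimator builds on Prony's classical method for such problems. The new difficulty is that the number of tosses depends on the coin's type in an unknown way, so one type can drown out the others.

## 2. Setting and notation

### 2.1. Off-policy evaluation under distribution shift

The context space is $[N]$, with $N\ge 2K^2$. We observe $n_{\mathcal S}$ independent records $(x_i,a_i,r_i)$, where $x_i\sim P_{\mathcal S}$, $a_i\sim\mu(\cdot|x_i)$ and $r_i\in[0,1]$. We also observe $n_{\mathcal T}$ independent contexts from $P_{\mathcal T}$. The behavior policy $\mu$ and the target policy $\pi$ are known. Let $V$ be the expected reward of $\pi$ on target contexts.

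### 2.2. Intent-shift Model

**Assumption 2.1** (Intent shift with disjoint supports). *There are an unknown map $h:[N]\to[K]$ and priors $p_{\mathcal S},p_{\mathcal T}$ on $[K]$ such that the law of $x$ given $h(x)$ is the same in both domains. The reward law depends only on the intent $k$ and the action $a$, and has mean $r(k,a)$.*

The reweighting factors are $\psi(k)=p_{\mathcal T}(k)/p_{\mathcal S}(k)$, so $P_{\mathcal T}(x)=\psi(h(x))P_{\mathcal S}(x)$. Without mappers the intents have no names, and we number them so that $\psi$ is increasing.

**Assumption 2.2** (Regularity). *For a known $\kappa>0$, all of $p_{\mathcal S}(k)$, $p_{\mathcal T}(k)$, $\psi(k+1)-\psi(k)$ and $\mu(a|x)$ are at least $\kappa$.*

A mapper is a known function $f:[N]\to[K]$. Its confusion matrix $C_{zk}=\Pr[f(x)=z\mid h(x)=k]$ is unknown.

**Definition 2.3** (Minimax error). *Fix a set $\mathcal U$ of pairs $(p_{\mathcal S},p_{\mathcal T})$ satisfying Assumption 2.2, with nonempty interior in the product of simplices. In the one-mapper model, $\mathcal U$ is such a set of triples $(p_{\mathcal S},p_{\mathcal T},C)$. Let $\epsilon^*_\psi$ be the infimum of all $\epsilon$ for which some estimator has $\|\hat\psi-\psi\|_\infty\le\epsilon$ with probability at least $3/4$ on every instance with parameters in $\mathcal U$. Define $\epsilon^*_V$ likewise.*

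For example, $\mathcal U$ may promise that the mapper is at least 99% accurate on every intent. Constants in $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ may depend on $K,\kappa,\mathcal U$, but not on $N$ or the sample sizes. Put

$$m=\min(n_{\mathcal S},n_{\mathcal T}),\qquad M=\max(n_{\mathcal S},n_{\mathcal T}),\qquad \rho=m/M,\qquad L=\log(e/\rho),$$

$$\Phi=\Big(1+\frac Nm\Big)^{K-1}\Big(1+\frac N{ML}\Big)^{K-2},\qquad \mathcal R=\min\Big\{1,\frac{\Phi}{\sqrt m}\Big\}.$$

Our estimator of $\psi$ uses only contexts, and our hard instances for $\psi$ have zero rewards. Exchanging the domains replaces $\psi$ by $1/\psi$ and affects only constants. We therefore take $n_{\mathcal S}=M$ and $n_{\mathcal T}=m$.

## 3. Our Approach

We use repeated occurrences of a context in place of co-occurrences of mapper outputs.

### 3.1. Collision Moments

Keep the first $\mathrm{Poi}(M/2)$ source contexts and the first $\mathrm{Poi}(m/2)$ target contexts. The data suffice for this except with probability $O(1/m)$, and we analyze the resulting Poisson model. Let $t_x$ count the occurrences of $x$ in both samples, and let $s_x$ count those in the target sample. The pairs $(t_x,s_x)$ are independent, and

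$$t_x\sim \mathrm{Poi}(\lambda_x),\qquad s_x\mid t_x\sim\mathrm{Bin}(t_x,\rho y_{h(x)}),$$

$$\lambda_x=\frac{MP_{\mathcal S}(x)+mP_{\mathcal T}(x)}2,\qquad y_k=\frac{\psi(k)}{1+\rho\psi(k)}.$$

We call $y_k$ the *type* of intent $k$. The map from $\psi$ to $y$ is bi-Lipschitz on $[\kappa,1/\kappa]$, uniformly in $\rho$. Write $(t)_i$ for the falling factorial, and let $v_j(\xi)=\min(\xi,\xi^j)$.

**Lemma 3.1** (Unbiased powers). *Let $0\le i\le j\le 2K-1$ and $t_x\ge j\ge1$. Given $t_x$, the statistic $U_{x,i}=\rho^{-i}(s_x)_i/(t_x)_i$ has mean $y_{h(x)}^i$ and variance $O(1/v_j(\rho t_x))$.*

### 3.2. Estimator for the reweighting factors

A weighted sum of the $U_{x,i}$ estimates the $i$th moment of a measure with atoms $y_1,\dots,y_K$. Recovering the atoms normally takes moments up to order $2K-1$. At that order, however, the signal from thinly spread intents can be lost in the noise of a concentrated one. We therefore use two weightings. The first, of order $2K-1$, locates the intent that produces the most collisions. With that intent located, order $2K-2$ suffices for the others.

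Let $T_D$ be the Chebyshev polynomial of degree $D$, and let

$$S_D(\xi)=\frac{1-T_D(1-2\xi)}{2D^2\xi}.$$

Take $D$ to be the least even integer that is at least $L/(4K)$, and define $w$ by

$$\sum_{t\ge0}w(t)\frac{\lambda^t}{t!}=\lambda^K\Big(1-S_D\Big(\frac{\lambda}{4KD}\Big)\Big)^{K-2}.\tag{1}$$

Since $S_D(0)=1$, we have $w(t)=0$ for $t<2K-2$. The two weightings are

$$\alpha(t)=v_{2K-1}(\rho t)\mathbf 1[t\ge2K-1],\qquad \beta(t)=v_K(\rho t)\mathbf 1[t\ge2K-2]+\rho^Kw(t).$$

The signed term $w$ raises the effective size of the larger sample from $M$ to $ML$.

**Lemma 3.2** (Weights). *For $t\sim\mathrm{Poi}(\lambda)$:*

1. $\operatorname{Var}\alpha(t)\lesssim v_{2K-1}(\rho\lambda)\lesssim\mathbb E\alpha(t)$;
2. $v_K(\rho\lambda)\min(1,L\lambda)^{K-2}\lesssim\mathbb E\beta(t)\lesssim v_K(\rho\lambda)$;
3. $\operatorname{Var}\beta(t)\lesssim\rho\lambda$, *and* $\beta(t)^2\lesssim\rho t\,v_{2K-2}(\rho t)$ *pointwise.*

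---

**Procedure 1** Mapper-free estimator for $\psi$

**Input:** source and target contexts, $K$, $\kappa$. **Output:** $\hat\psi$.

1. Compute $A_i=\sum_x\alpha(t_x)U_{x,i}$ for $0\le i\le2K-1$ and $B_i=\sum_x\beta(t_x)U_{x,i}$ for $0\le i\le 2K-2$, omitting terms of weight zero. Extend them linearly to polynomials by $A[y^i]=A_i$ and $B[y^i]=B_i$.
2. Among monic polynomials $F$ of degree $K$ with coefficients at most $(1+1/\kappa)^K$ in absolute value, let $\hat F$ minimize the convex quadratic
$$\frac1{1+A_0}\sum_{i=0}^{K-1}A[y^iF]^2+\frac1m\sum_{i=0}^{K-2}B[y^iF]^2.$$
3. Let $\hat y_1\le\dots\le\hat y_K$ be the real parts of the roots of $\hat F$, clipped to $[\kappa/(1+\rho\kappa),\,1/(\kappa+\rho)]$.
4. Return $\hat\psi(k)=\hat y_k/(1-\rho\hat y_k)$.

---

### 3.3. Finite Sample Analysis of $\|\hat\psi-\psi\|_\infty$

**Theorem 3.3** (Upper bound). *Under Assumptions 2.1 and 2.2, for every $\delta>0$ there is a constant $C_\delta$, depending also on $K$ and $\kappa$, such that Procedure 1 has $\|\hat\psi-\psi\|_\infty\le C_\delta\mathcal R$ with probability at least $1-\delta$.*

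The proofs for this section are in Appendix B.

## 4. Analyses and Guarantees

### 4.1. Lower Bound for the Reweighting Factors

**Theorem 4.1** (Minimax rate). *Under Assumptions 2.1 and 2.2, with no mapper,*

$$\epsilon^*_\psi\asymp\mathcal R$$

*for all $N\ge2K^2$ and all sample sizes. The same holds with one mapper if $n_{\mathcal S}=n_{\mathcal T}$, or if $N\ge C_0ML$ for a suitable constant $C_0$.*

The proof is in Appendix C. Setting $m=M=n$ gives $\mathcal R=\min\{1,n^{-1/2}(1+N/n)^{2K-3}\}$, and hence the following.

**Corollary 4.2** (Sample complexity). *In the same setting, with at most one mapper and $n$ samples from each domain, the sample complexity of estimating $\psi$ to a sufficiently small error $\epsilon$ is*

$$\Theta\big(N^{1-1/(4K-5)}\epsilon^{-2/(4K-5)}+\epsilon^{-2}\big).$$

**Remark.** (1) Suppose two conditionally independent mappers have invertible confusion matrices $C_a,C_b$. Their co-occurrence matrices satisfy $M^{ab}_{\mathcal T}(M^{ab}_{\mathcal S})^{-1}=C_a\operatorname{diag}(\psi)C_a^{-1}$, which gives the classical rate $m^{-1/2}$ for every $N$. Thus $\Phi$ is the factor that the mappers of [Spec] save.

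(2) For $K=2$, enlarging the larger sample does not improve the rate. For $K\ge3$ it helps until $ML\asymp N$. Even if one domain is sampled without limit, the other needs order $N^{1-1/(2K-1)}$ samples when there is no mapper.

### 4.2. Minimax Error of the Policy Value

**Theorem 4.3** (Two intents versus three). *Under Assumptions 2.1 and 2.2, with at most one mapper and $n_{\mathcal S}=n_{\mathcal T}=n$,*

$$\epsilon_V^*\asymp\begin{cases}\min\Big\{1,\ \dfrac1{\sqrt n}+\dfrac N{n^{3/2}}\Big\},&K=2,\\[2ex] \min\Big\{1,\ \dfrac1{\sqrt n}+\dfrac N{n\log(en)}\Big\},&K\ge3.\end{cases}$$

*For every $K$, the whole table $(\psi(k),r(k,a))_{k,a}$ can be estimated without a mapper to error $O(\mathcal R)$, with any fixed probability less than one.*

The proof is in Appendix D.

**Remark.** In the hard instances the reward does not depend on the action, so the lower bounds hold even when $\pi=\mu$. For $K\ge3$, collisions reveal what the intents are long before they reveal how common each one is.

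## 5. A Hard Case Analysis

The main instance for Theorem 4.1 is a one-parameter family along which all $K$ types move. It has three layers.

**Rare contexts.** Most of the probability lies on order $N$ contexts of mass about $1/N$. Their numbers change with the types so that all moments up to order $2K-3$ stay fixed.

**Cancelling contexts.** The rare layer is still visible at order $2K-2$. We cancel its moments from that order up to order about $L$, using a signed measure on contexts of mass at least about $1/(ML)$.

**Masking contexts.** A third layer on those same masses makes the total measure nonnegative. All but a small fraction $\eta$ of this layer belongs to the first intent, whose type moves at only $\eta$ times the speed of the others. This slow movement keeps the layer's moments fixed up to order $2K-2$.

The information that remains is of the order supplied by $(2K-1)$-fold target collisions in the mask:

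$$\eta^2\,ML\Big(\frac m{ML}\Big)^{2K-1},\qquad \eta\asymp\Big(\frac{ML}N\Big)^{2K-3}.$$

When $N\ge ML$, this has order $m/\Phi^2$.

## 6. Conclusion

On a finite context space with regular, separated intents, the reweighting factors can be learned without mappers from a sublinear number of samples, and we have found the optimal rate. With three or more intents, the same structure gives no improvement in the equal-sample rate for policy evaluation.

We have not determined how the constants depend on $K$ and $\kappa$. The value rate for unequal samples also remains open, as does the one-mapper rate for very unequal samples with $N<C_0ML$.

# Appendix

## A. Some Facts about Polynomials

**Lemma A.1.** *Let $D\ge2$.*

- *(a) On $[0,1]$, $0\le S_D(\xi)\le\min(1,1/(D^2\xi))$ and $1-S_D(\xi)\gtrsim\min(1,D^2\xi)$.*
- *(b) For $\xi\ge0$, $|S_D(\xi)|\le e^{2D\xi}\min(1,1/(D^2\xi))$. If $D$ is even, then $S_D\le0$ on $[1,\infty)$.*
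- *(c) For $\xi\le0$, $S_D(\xi)\ge1$.*
- *(d) The absolute coefficients of $S_D$, and those of $1-S_D$, sum to at most $6^D$.*

*Proof.* For $\xi=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$,

$$S_D(\xi)=\frac{\sin^2(D\theta/2)}{D^2\xi}=\frac1{D^2}\sum_{i,j=1}^D\cos((i-j)\theta).$$

This gives the first part of (a), and the second part when $D^2\xi\ge2$. When $D^2\xi<2$ we have $D\theta\le\sqrt2\pi$, so $1-\cos((i-j)\theta)\gtrsim(i-j)^2\xi$. Summing finishes (a).

For (b), use $1\le|T_D(1-2\xi)|\le(4\xi)^D\le e^{2D\xi}$ on $[1,\infty)$, where $T_D(1-2\xi)$ has sign $(-1)^D$. For (c), convexity gives $T_D(1+s)\ge1+D^2s$ for $s\ge0$. For (d), the coefficients of $T_D(1-2\xi)$ alternate in sign, so their absolute values sum to $T_D(3)\le6^D$. ∎

**Lemma A.2** (Cancelling measure). *Let $2\le J\le D$ and $0<\lambda\le\lambda_0$. There is a finitely supported signed measure $\chi_\lambda$ on $[\lambda_0,(1+D^2)\lambda_0]$ such that*

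$$\int\ell^d\,d\chi_\lambda=\lambda^d\quad(J\le d\le D),\qquad \int\ell^d\,d|\chi_\lambda|\le55(\lambda/\lambda_0)^J\lambda_0^d\quad(0\le d\le J+1).$$

*Proof.* Substitute $\ell=\lambda_0(1+D^2\xi)$, so that $\lambda$ corresponds to some $\xi_*\in[-D^{-2},0]$. Let $\xi_0,\dots,\xi_{2D}$ be the extremal points of $T_{2D}(1-2\xi)$ in $[0,1]$, with images $\ell_i$. Let $c_i$ be the values at $\xi_*$ of their Lagrange basis polynomials. These values alternate in sign, so

$$\sum_i|c_i|=T_{2D}(1-2\xi_*)\le T_{2D}(1+2/D^2)\le\cosh4.$$

Put mass $c_i(\lambda/\ell_i)^JS_D(\xi_i)/S_D(\xi_*)$ at $\ell_i$. Interpolating the polynomial $\ell^{d-J}S_D(\xi)$ proves the first claim. The second follows from $S_D(\xi_*)\ge1$, $S_D(\xi_i)\le2\lambda_0/\ell_i$ and $2\cosh4<55$. ∎

Write $\tilde\delta_\lambda=\delta_\lambda-\chi_\lambda$. Its moments of orders $J,\dots,D$ vanish. For $d<J$ its $d$th moment is $\lambda^d(1+O(\lambda/\lambda_0))$. For $d\le J$, the $d$th moment of $|\tilde\delta_\lambda|$ is $O(\lambda^d)$.

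## B. Finite Sample Analysis for Reweighting Factors

### B.1. Proof for Lemma 3.1

Put $t=t_x$ and $\theta=\rho y_{h(x)}$. The ratio $(s_x)_i/(t)_i$ is the average, over all $i$-subsets of $t$ independent Bernoulli$(\theta)$ variables, of their product. Its mean is $\theta^i$. Expanding in the centered variables gives

$$\operatorname{Var}(U_{x,i}\mid t)=\rho^{-2i}\sum_{d=1}^i\binom id^2\binom td^{-1}\theta^{2i-d}(1-\theta)^d\lesssim\sum_{d=1}^i(\rho t)^{-d}\lesssim\frac1{v_j(\rho t)}.\qquad∎$$

### B.2. Proof for Lemma 3.2

We first bound $w$. The polynomial (1) has degree at most $4KD$, and $t!\le(4KD)^t$ in that range. Lemma A.1(d) and $D\le L/(4K)+2$ give

$$|w(t)|\le(4KD)^K6^{KD}\lesssim e^{2KD}\lesssim\rho^{-1/2}.\tag2$$

The mean $\mathbb Ew(t)$ is $e^{-\lambda}$ times the right side of (1). Since $D\asymp L$, Lemma A.1(a,b) gives

$$0\le\mathbb Ew(t)\lesssim\lambda^Ke^{-\lambda/2},\qquad \mathbb Ew(t)\gtrsim\lambda^K\min(1,L\lambda)^{K-2}\quad\text{if }\lambda\le1.\tag3$$

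*Means.* If $\lambda\ge1$, then $t\ge\max(\lambda/2,2K-1)$ with probability bounded below. Together with $\mathbb Ew(t)\ge0$, this gives both lower bounds. If $\lambda\le1$, use the event $t=2K-1$ for $\alpha$, and (3) for $\beta$. The upper bound on $\mathbb E\beta$ follows from (3) and $v_K(\rho t)\mathbf 1[t\ge K]\lesssim\min(\rho t,\rho^K(t)_K)$.

*Variances.* The function $t\mapsto v_j(\rho t)$ is $j\rho$-Lipschitz, so its variance is at most $j^2\rho^2\lambda$. By (2), $\beta(t)-v_K(\rho t)$ is $O(\sqrt\rho)$, and it vanishes at $t=0$. Hence $\operatorname{Var}\beta\lesssim\rho\lambda$.

Now let $j=2K-1$. If $\rho\lambda\ge1$, then $\operatorname{Var}\alpha\lesssim\rho\lambda$, because $\alpha(t)-v_j(\rho t)$ is bounded. If $\rho\lambda\le1$, then $\mathbb E\alpha^2\lesssim\rho^{2j}(\lambda^j+\lambda^{2j})\lesssim(\rho\lambda)^j$.

*Pointwise bound.* We have $v_K(\xi)^2\le\xi v_{2K-2}(\xi)$. For $t\ge1$, (2) gives $\rho^{2K}w(t)^2\lesssim\rho^{2K-1}\le\rho t\,v_{2K-2}(\rho t)$. ∎

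### B.3. Proof for Theorem 3.3

Constants in this proof may depend on $\delta$. Since the output is bounded, we may assume that $\Phi/\sqrt m$ is below a small constant. In particular $m$ is large. Put

$$W_k=\sum_{h(x)=k}\alpha(t_x),\qquad W=\sum_kW_k=A_0,\qquad\Omega_k=\sum_{h(x)=k}\beta(t_x).$$

Note that $\sum_x\rho\lambda_x\le m$. By Lemmas 3.1 and 3.2 and Chebyshev's inequality, the following all hold with probability at least $1-\delta/2$:

$$\Big|A_i-\sum_kW_ky_k^i\Big|\lesssim\sqrt W,\qquad\Big|B_i-\sum_k\Omega_ky_k^i\Big|\lesssim\sqrt m,\tag4$$

$$|W-\mathbb EW|\lesssim\sqrt{\mathbb EW},\qquad|\Omega_k-\mathbb E\Omega_k|\lesssim\sqrt m.$$

We claim that on this event

$$m/\Phi\lesssim\Omega_k\lesssim\sqrt{m(1+W)}\quad\text{for all }k.\tag5$$

The contexts of intent $k$ with $P_{\mathcal S}(x)\ge\kappa/(2N)$ have total source mass at least $\kappa/2$. Each has $\lambda_x\gtrsim M/N$. Since every context has $\mathbb E\beta(t_x)\ge0$, Lemma 3.2 gives

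$$\mathbb E\Omega_k\gtrsim m\min(1,m/N)^{K-1}\min(1,ML/N)^{K-2}\asymp m/\Phi.$$

This dominates the fluctuation $\sqrt m$, which proves the lower bound in (5). For the upper bound, use the identity $v_K(\xi)^2=\xi\,v_{2K-1}(\xi)$ and Cauchy–Schwarz:

$$\mathbb E\Omega_k\lesssim\sum_xv_K(\rho\lambda_x)\lesssim\sqrt{m\,\mathbb EW}\lesssim\sqrt{m(1+W)}.$$

The polynomial $F_*=\prod_k(y-y_k)$ is feasible in step 2, and by (4) its objective is $O(1)$. So the objective of $\hat F$ is also $O(1)$. Using (4) again, for polynomials $q$ with bounded coefficients,

$$\Big|\sum_kW_kq(y_k)\hat F(y_k)\Big|\lesssim\sqrt{1+W}\quad\text{if }\deg q\le K-1,\tag6$$

$$\Big|\sum_k\Omega_kq(y_k)\hat F(y_k)\Big|\lesssim\sqrt m\quad\text{if }\deg q\le K-2.\tag7$$

Choose $j$ with $W_j\ge W/K$, and take $q=\prod_{l\ne j}(y-y_l)$ in (6). The types are separated and $\hat F(y_j)$ is bounded, so $|\hat F(y_j)|\lesssim(1+W)^{-1/2}$. By (5), $\Omega_j|\hat F(y_j)|\lesssim\sqrt m$.

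For $k\ne j$, take $q=\prod_{l\ne j,k}(y-y_l)$ in (7). Only the terms $j$ and $k$ survive, so $\Omega_k|\hat F(y_k)|\lesssim\sqrt m$ as well. By (5), $|\hat F(y_k)|\lesssim\Phi/\sqrt m$ for every $k$.

The polynomial $\hat F-F_*$ has degree below $K$, so interpolation at the $y_k$ shows that its coefficients are $O(\Phi/\sqrt m)$. The roots of $F_*$ are simple and separated. Hence $\hat F$ changes sign within $O(\Phi/\sqrt m)$ of each $y_k$, and this accounts for all its roots. ∎

## C. Proof for Theorem 4.1

The upper bound is Theorem 3.3. For the lower bound, split $[N]$ into $K$ nearly equal blocks, and let the mapper return the block index $z$. With no mapper, use a single block and set $C_{1k}=1$.

The bound $\epsilon_\psi^*\gtrsim m^{-1/2}$ is the usual two-point argument: use one context for each pair $(z,k)$, and perturb $p_{\mathcal T}$ by order $m^{-1/2}$. This settles the case $N=O(m)$.

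### C.1. Random instances

Fix an interior point $(p^*_{\mathcal S},p^*_{\mathcal T},C^*)$ of $\mathcal U$, with types $y_1^*<\dots<y_K^*$. For a large constant $\Gamma$, put

$$G=\Gamma(M+m),\qquad b^*_{zk}=C^*_{zk}\,\frac{p^*_{\mathcal S}(k)+\rho p^*_{\mathcal T}(k)}{1+\rho}.$$

Let $\gamma=0$ in this appendix. In Appendix D it will be a small positive constant, and all estimates below cover that case too.

A *site* consists of a block $z$, a rate $\lambda$ and an intent $k$. Given types $y$, a finite list of sites defines an instance as follows. Each site occupies a distinct, uniformly random context in its block. Its source mass is proportional to $\lambda(1-\rho y_k)$, and its target mass is proportional to $\lambda y_k$. Its reward is Bernoulli$(\gamma/(1-\rho y_k))$ under every action. Unused contexts have mass zero.

Let $Gb_{zk}$ be the total rate of the sites with block $z$ and intent $k$, and let $b_k=\sum_zb_{zk}$. Then $C_{zk}=b_{zk}/b_k$, and

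$$\psi(k)=\frac{y_k}{1-\rho y_k}\cdot\frac{\sum_lb_l(1-\rho y_l)}{\sum_lb_ly_l},\qquad V=\gamma\,\frac{\sum_kb_ky_k/(1-\rho y_k)}{\sum_kb_ky_k}.\tag8$$

These quantities and the priors are Lipschitz in $(b,y)$ near $(b^*,y^*)$, uniformly in $\rho$. At $(b^*,y^*)$ we recover the chosen point of $\mathcal U$.

Give each site $\mathrm{Poi}(\lambda)$ hits. Independently, each hit is a target context with probability $\rho y_k$, a source record with reward 1 with probability $\gamma$, and otherwise a source record with reward 0. Let $Q_{\lambda,y_k}$ be the law of the three counts. The *pattern* $\omega$ of a site with at least one hit consists of its block and its counts.

**Lemma C.1** (Two random instances). *For $i=0,1$, draw sites from a Poisson process with finitely supported intensity $\Pi^i$ and types $y^i$. If $y^0=y^1$, a common fixed list of at most $K$ sites per block may be added. Let $g^i_\omega$ be the expected number of Poisson sites with pattern $\omega$. Consider either $\psi(K)$ or $V$, and let $\Delta$ be the absolute difference between its values (8) at the two points $(\mathbb E_ib,y^i)$. Suppose that $\Gamma$ is large and that, for a small constant $c_1$:*

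- *(a) each $\Pi^i$ has total mass at most $N/(400K)$;*
- *(b) each $(\mathbb E_ib,y^i)$ is within $c_1$ of $(b^*,y^*)$;*
- *(c) $G^{-1}(\int\lambda^2d\Pi^i)^{1/2}\le c_1\Delta$ for each $i$;*
- *(d) $\|\sqrt{g^0}-\sqrt{g^1}\|_2\le1/10$ or $\|g^0-g^1\|_1\le1/10$.*

*Then the minimax error for that quantity is at least $\Delta/4$.*

*Proof.* By (a) and Markov's inequality, the sites fit in their blocks with probability at least $0.99$. The left side of (c) bounds the standard deviation of each $b_{zk}$. So with probability at least $0.99$, the parameters lie in $\mathcal U$ and the quantity is within $\Delta/4$ of its value at the mean. On this event the total source and target rates are close to $\Gamma M$ and $\Gamma m$. There are then at least $M$ source hits and $m$ target hits with probability at least $0.99$.

The numbers of Poisson sites with the various patterns are independent Poisson variables. Each norm in (d) bounds the total variation distance between their joint laws. The fixed sites contribute the same law in both cases.

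From the patterns we can simulate the data. Assign random distinct names within blocks, order the hits at random, keep the first $M$ source hits and the first $m$ target hits, and draw actions from $\mu$. An estimator with error below $\Delta/4$ would give a test whose two error probabilities sum to at most $2(0.25+0.03)$. But (d) forces this sum to be at least $0.9$. ∎

For a smooth family of intensities indexed by $\tau$, put $I=\sup_\tau\sum_\omega\dot g_\omega^2/g_\omega$. Then $\|\sqrt{g(\tau)}-\sqrt{g(0)}\|_2\le\tau\sqrt I/2$. So (d) holds for the pair $0,\tau$ whenever $\tau\le1/(5\sqrt I)$.

### C.2. A path that preserves moments

**Lemma C.2.** *There is a constant $\tau_0>0$ such that for every $\eta\in(0,1]$ there is a path*

$$\nu_\tau=w_1\delta_{y_1}+\eta\sum_{k\ge2}w_k\delta_{y_k},\qquad0\le\tau\le\tau_0,$$

*starting at $w_k=b_k^*$, $y_k=y^*_k$, with the following properties uniformly in $\eta$ and $\rho$.*

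1. *The moments of $\nu_\tau$ of orders $0,\dots,2K-2$ are constant.*
2. *All $w_k\asymp1$. Also $|\dot w_1|\lesssim\eta$ and $\dot y_1\asymp\eta$, while $|\dot w_k|\lesssim1$ and $\dot y_k\asymp1$ for $k\ge2$.*
3. *If $\rho\lambda\le1$, then, summing over count vectors,*
$$\sum_\omega\frac{\big(\frac d{d\tau}\int Q_{\lambda,y}(\omega)\,d\nu_\tau(y)\big)^2}{Q_{\lambda,y_1}(\omega)}\lesssim\eta^2(\rho\lambda)^{2K-1}.$$

*Proof.* The divided difference at the doubled nodes $y_1,y_1,\dots,y_K,y_K$ has the form

$$\mathcal Dq=\sum_k\big(c_kq(y_k)+c_k'q'(y_k)\big),\qquad c'_k=\prod_{l\ne k}(y_k-y_l)^{-2}>0.$$

Its coefficients are smooth in the separated nodes, and it annihilates polynomials of degree at most $2K-2$. Solve

$$\dot w_1=\eta c_1,\quad\dot y_1=\eta c_1'/w_1,\qquad\dot w_k=c_k,\quad\dot y_k=c_k'/w_k\quad(k\ge2).$$

This vector field is uniformly smooth and bounded near the initial point, which gives $\tau_0$ and part 2. We have $\frac d{d\tau}\int q\,d\nu_\tau=\eta\,\mathcal Dq$, which gives part 1.

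The counts are independent Poisson variables, so

$$\sum_\omega\frac{Q_{\lambda,y}(\omega)Q_{\lambda,y'}(\omega)}{Q_{\lambda,y_1}(\omega)}=e^{\lambda\iota(y-y_1)(y'-y_1)},\qquad\iota=\frac\rho{y_1}+\frac{\rho^2}{1-\gamma-\rho y_1}\lesssim\rho.$$

Apply $\eta\mathcal D$ in both $y$ and $y'$. The sum in part 3 becomes

$$\eta^2\sum_{d\ge0}\frac{(\lambda\iota)^d}{d!}\big(\mathcal D(y-y_1)^d\big)^2.$$

The divided differences vanish for $d\le2K-2$ and grow at most exponentially in $d$. This proves part 3. ∎

### C.3. One layer, with no mapper

Let $N/m$ exceed a large constant. Take $\eta=1$ and $\Pi_\tau=(G/u)\,\delta_u\otimes\nu_\tau$, viewed as a measure on (rate, type). Here $u=C_1G/N$, with $C_1$ large enough for (a). Condition (b) holds after decreasing $\tau_0$. Since $\rho u\le1$, Lemma C.2 gives $I\lesssim N(m/N)^{2K-1}$.

The means of $\sum b_k$ and $\sum b_ky_k$ are constant, so (8) gives $\Delta\asymp\tau$ for $\psi(K)$. Take $\tau=\min(\tau_0,1/(5\sqrt I))$. The left side of (c) is $O(N^{-1/2})$, so (c) holds when $N/m$ is large enough. Therefore

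$$\epsilon_\psi^*\gtrsim\min\{1,m^{-1/2}(N/m)^{K-1}\}.$$

Together with the two-point bound, this proves the no-mapper case whenever $N=O(ML)$.

### C.4. Three layers, with at most one mapper

Let $N\ge C_0ML$. With a small constant $c_0$ and large constants $C_1,\Lambda$, set

$$J=2K-2,\quad D=\lceil4KL\rceil,\quad\lambda_0=\frac{c_0}D,\quad u=\frac{C_1G}N,\quad\eta=\Lambda^{J+1}\Big(\frac u{\lambda_0}\Big)^{J-1}.$$

We fix $\tau_0,c_0,C_1$ first, then $\Lambda$, then $\Gamma$, and finally $C_0$. Implicit constants before (12) do not depend on $\Lambda$ or $\Gamma$. Taking $C_0$ large makes $\Lambda u/\lambda_0$ and $\eta$ as small as we wish.

**Measures on types.** Let $\nu=\nu_\tau$ be the path of Lemma C.2, and define

$$\nu'(dy)=\eta^{-1}(y-y_1^*+\eta)\,\nu(dy).$$

Its moments up to order $J-1$ are constant in $\tau$. By Lemma C.2(2), all $K$ of its weights are of order one and have bounded derivatives.

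For each block, define $\sigma_z=\sum_k\sigma_{zk}(\tau)\delta_{y_k}$ with $\sigma_{zk}(0)=b^*_{zk}$. Keep the weights with $k\ge3$ fixed, and solve for the other two so that the moments of orders 0 and 1 are constant. For small $\tau_0$ these weights are positive and have bounded derivatives.

**Measures on rates.** Use $\chi_\lambda$ and $\tilde\delta_\lambda$ from Appendix A for $\lambda$ in the set $\mathcal N=\{u\}\cup\{i\Lambda u:1\le i\le J-2\}$. Put

$$E=\tilde\delta_u-\sum_{i=1}^{J-2}e_i\tilde\delta_{i\Lambda u},\qquad E'=\frac{C_2}{\Lambda^2}\sum_{i=1}^{J-2}\tilde\delta_{i\Lambda u},$$

$$H=\frac{C_3G}{\eta u}\sum_{\lambda\in\mathcal N}\Big(|\chi_\lambda|+(\lambda/\lambda_0)^J\delta_{\lambda_0}\Big).$$

Choose the $e_i$ so that the moments of $E$ of orders $2,\dots,J-1$ vanish. (For $K=2$ there is nothing to choose.) After the equation of order $d$ is divided by $(\Lambda u)^d$, the matrix of this system is a small perturbation of the invertible matrix $(i^d)$, and the right side is $O(\Lambda^{-2})$. So a solution exists, with $e_i=O(\Lambda^{-2})$.

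The first moments of $E$ and $E'$ are thus $u(1+O(1/\Lambda))$ and $O(u/\Lambda)$. Lemma A.2 and the choice of $\eta$ give

$$\int\lambda^d\,dH\lesssim G\lambda_0^{d-1}/\Lambda\qquad(0\le d\le J+1).\tag9$$

**The intensity.** In block $z$, take

$$\Pi_z=\Pi_z'+H\otimes\nu,\qquad\Pi_z'=\frac Gu\big(E\otimes\sigma_z+E'\otimes\nu'\big).$$

A large constant $C_2$ makes $\Pi'_z$ nonnegative at the rates in $\mathcal N$. Every weight of $\nu$ is $\gtrsim\eta$, so a large constant $C_3$ then ensures

$$\Pi_z\ge\tfrac12H\otimes\nu\ge0.\tag{10}$$

The total mass is $O(G/u)$, which gives (a) for large $C_1$. We have $\mathbb Eb_{zk}=\sigma_{zk}+O(1/\Lambda)$, which gives (b). Also $\int\lambda^2d\Pi_z\lesssim G(u+\lambda_0)\lesssim G$.

All three measures on types have constant moments of orders 0 and 1. So the means of $\sum b_k$ and $\sum b_ky_k$ are constant, and (8) again gives $\Delta\asymp\tau$ for $\psi(K)$.

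**Information from the mask.** Split $\dot g$ into the contributions of $H\otimes\nu$ and of $\Pi'_z$. We bound them separately, at the cost of a factor of two. The measure $H$ is supported on $\lambda\le2c_0D$, where $\rho\lambda\le1$ because $\rho L\le1$ and $c_0$ is small. By (10), Cauchy–Schwarz in $H$, Lemma C.2(3) and (9), the mask contributes to $I$ at most a constant times

$$\eta^2\int(\rho\lambda)^{2K-1}dH\lesssim\eta^2\,\frac G{\lambda_0}\,(\rho\lambda_0)^{2K-1}.\tag{11}$$

**Information from the other layers.** If $\omega$ has $j\ge1$ hits, then $Q_{\lambda,y}(\omega)=e^{-\lambda}\lambda^jq_\omega(y)/j!$, where the multinomial probability $q_\omega$ is a polynomial of degree at most $j$. Expand $e^{-\lambda}\lambda^j$ in powers $\lambda^d$ with $d\ge j$. For $d\le D$, the integral $\int\lambda^dq_\omega(y)\,d\Pi_z'$ does not depend on $\tau$:

- If $d=1$, both $\sigma_z$ and $\nu'$ have constant moments up to order 1.
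- If $2\le d<J$, the $d$th moment of $E$ vanishes, and $\nu'$ has constant moments up to order $d$.
- If $J\le d\le D$, the $d$th moments of both $E$ and $E'$ vanish.

With $d_j=\max(j,D+1)$, the Taylor remainder is at most $\lambda^{d_j}/(d_j-j)!$ in absolute value. The hit probabilities of different types agree up to constant factors. Hence $q_\omega(y_k)+|q'_\omega(y_k)|\le C_4^jq_\omega(y_1)$ for a constant $C_4$ independent of $c_0$. For $\lambda\in\mathcal N$ we have $\lambda^{d_j}\le(\lambda/\lambda_0)^J\lambda_0^{d_j}$. By the definition of $H$ and by (10), the contribution $\dot g'_\omega$ of $\Pi'_z$ therefore satisfies

$$|\dot g_\omega'|\lesssim\frac{\eta\,C_4^j\,q_\omega(y_1)}{j!\,(d_j-j)!}\int\lambda^{d_j}dH,\qquad g_\omega\gtrsim\frac{q_\omega(y_1)}{j!}\int e^{-\lambda}\lambda^jdH.$$

For each $j$, the $q_\omega(y_1)$ within a block sum to one. Cauchy–Schwarz gives

$$\sum_\omega\frac{(\dot g'_\omega)^2}{g_\omega}\lesssim\eta^2\int e^\lambda\sum_{j\ge1}\frac{C_4^{2j}\lambda^{2d_j-j}}{j!\,((d_j-j)!)^2}\,dH\lesssim\eta^2\int e^{2\lambda}\sum_{d>D}\frac{((1+C_4^2)\lambda)^d}{d!}\,dH.$$

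The last step uses $\lambda^{d_j-j}/(d_j-j)!\le e^\lambda$ and the binomial theorem. Since $\lambda\le2c_0D$, the last integrand is $O(e^{-D})$ for small $c_0$. Moreover,

$$e^{-D}\le(\rho/L)^{2K}\lesssim(\rho\lambda_0)^{2K-1}.$$

By (9) with $d=0$, this contribution is also bounded by the right side of (11).

**Conclusion.** With constants now depending on $\Lambda$ and $\Gamma$, but not on $C_0$,

$$I\lesssim\Big(\frac{ML}N\Big)^{4K-6}ML\Big(\frac m{ML}\Big)^{2K-1}\asymp\frac m{\Phi^2}.\tag{12}$$

Take $\tau=\min(\tau_0,1/(5\sqrt I))\gtrsim\mathcal R$, so that (d) holds. The left side of (c) is $O(G^{-1/2})$, with a constant independent of $\Gamma$. It is small compared with $\tau_0$ by the choice of $\Gamma$. It is small compared with $1/\sqrt I\gtrsim C_0m^{-1/2}$ by the choice of $C_0$. Lemma C.1 now gives $\epsilon^*_\psi\gtrsim\mathcal R$.

In the remaining one-mapper case, $n_{\mathcal S}=n_{\mathcal T}$ and $N<C_0m$, so the two-point bound suffices. ∎

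## D. Proof for Theorem 4.3

Here $\rho=L=1$.

### D.1. Lower bounds

Perturbing a constant Bernoulli reward gives $\epsilon_V^*\gtrsim n^{-1/2}$. For the other terms, let $\gamma>0$ be a small constant and put $\phi(y)=y/(1-y)$. By (8), $V=\gamma\sum b_k\phi(y_k)/\sum b_ky_k$.

**Two intents.** We may assume $N\ge C_0n$. Use the family of Section C.4, and write $\bar b_k=\mathbb Eb_k$. Since $\sum\bar b_k$ and $\sum\bar b_ky_k$ are constant,

$$\frac d{d\tau}\sum_k\bar b_k\phi(y_k)=\sum_{k=1}^2\bar b_k\dot y_k\Big(\phi'(y_k)-\frac{\phi(y_2)-\phi(y_1)}{y_2-y_1}\Big).$$

The term $k=2$ is bounded below by a positive constant, because $\phi''\ge2$ and the types are separated. The term $k=1$ is $O(\eta)$. So $\Delta\asymp\tau$ for $V$ when $C_0$ is large, and Section C.4 gives $\epsilon^*_V\gtrsim\mathcal R$.

**Three or more intents.** Fix the types at $y^*$, and add one fixed site of rate $Gb^*_{zk}$ for each $(z,k)$. Apply Lemma A.2 with $J=2$, $D=\lceil2\log(en)\rceil$ and $\lambda_0=c_0/D$. Put $\zeta=\tilde\delta_{\lambda_0/110}$. Its first moment lies between $\lambda_0/220$ and $3\lambda_0/220$, and its moments of orders $2,\dots,D$ vanish.

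For $k\le3$, let $\theta_k=\prod_{l\le3,\,l\ne k}(y_k^*-y_l^*)^{-1}$. These are the coefficients of a second divided difference, so

$$\sum\theta_k=\sum\theta_ky_k^*=0,\qquad\sum\theta_k\phi(y^*_k)\ge1.$$

With $N'=c\min(N,nD)$ for a small constant $c$, use in block 1 the two nonnegative intensities

$$\Pi^\pm=N'\sum_{k\le3}\big(|\theta_k||\zeta|\pm\theta_k\zeta\big)\otimes\delta_{y^*_k}.$$

Conditions (a) and (b) of Lemma C.1 hold for small $c$. The means of $\sum b_k$ and $\sum b_ky_k^*$ agree under the two intensities, so

$$\Delta\asymp\frac{N'\lambda_0}G\asymp\min\Big\{1,\frac N{n\log(en)}\Big\}.$$

The left side of (c) is $O(\sqrt{N'}\lambda_0/G)$, so (c) holds once $N'$ exceeds a large constant. Otherwise $N$ or $n$ is bounded, and the bound $n^{-1/2}$ already suffices.

For (d), expand the pattern probabilities in powers of $\lambda$, as in Section C.4. In $g^+-g^-$, the term of order 1 vanishes because $\theta$ annihilates affine functions. The terms of orders $2,\dots,D$ vanish because of $\zeta$. Hence, for small $c_0$,

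$$\|g^+-g^-\|_1\lesssim N'\sum_{d>D}\frac{(4c_0D)^d}{d!}\lesssim N'e^{-D}\le cnDe^{-D}\lesssim c.$$

So (d) holds for small $c$, and Lemma C.1 applies.

### D.2. The reward table, and the upper bound for two intents

We may assume that $n$ is large. There are at most $1/\kappa$ actions. Fix one action $a$, and repeat the following $n$ times. With probability $1/2$, keep a fresh target context. Otherwise take a fresh logged record, and keep its context with probability

$$\frac\kappa2\cdot\frac{\mathbf 1[a_i=a]\,r_i}{\mu(a|x_i)}\le1.$$

With high probability this yields order $n$ independent draws from a law whose density ratio to $P_{\mathcal S}$ on intent $k$ is

$$\frac{\psi(k)+\frac\kappa2r(k,a)}{1+\frac\kappa2\mathbb E_{\mathcal S}\,r(h(x),a)}.$$

These ratios have the same order as $\psi$, and Assumption 2.2 holds with $\kappa/4$. Apply Theorem 3.3 to these draws and to a separate part of the source sample. (Splitting the data changes only constants.) The denominator is estimated to error $O(n^{-1/2})$ by inverse propensity weighting. Multiplying by it and subtracting $\hat\psi$ recovers every $r(k,a)$ to error $O(\mathcal R)$.

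Now let $K=2$, and put $\pi_{ka}=\mathbb E_{\mathcal S}[\pi(a|x)\mathbf 1[h(x)=k]]$. Then

$$\pi_{1a}+\pi_{2a}=\mathbb E_{\mathcal S}\pi(a|x),\qquad\psi(1)\pi_{1a}+\psi(2)\pi_{2a}=\mathbb E_{\mathcal T}\pi(a|x).$$

This system has determinant at least $\kappa$, and its right sides are estimated by sample means. So each $\pi_{ka}$ is estimated to error $O(\mathcal R)$, and hence so is $V=\sum_{k,a}\psi(k)r(k,a)\pi_{ka}$.

### D.3. The upper bound for any number of intents

This step uses only the boundedness of $\psi$ and $\pi/\mu$. Poissonize both samples with mean $n/2$. Now let $t_x$ and $s_x$ denote the source and target counts, and let $\lambda_x=nP_{\mathcal S}(x)/2$.

Let $Y_x$ be the average of $\pi(a_i|x)r_i/\mu(a_i|x)$ over the records at $x$, with $Y_x=0$ if there are none. Given $t_x\ge1$, its mean is $\bar r(x)=\sum_a\pi(a|x)r(h(x),a)$. Define $\tilde w$ and $\hat V$ by

$$\sum_t\tilde w(t)\frac{\lambda^t}{t!}=S_D\Big(\frac\lambda{2D}\Big),\qquad\hat V=\frac2n\sum_xs_xY_x\big(1-\tilde w(t_x)\big),$$

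where $D=\max(2,\lfloor(\log n)/20\rfloor)$. Then $\tilde w(0)=1$ and $\tilde w(t)=0$ for $t\ge D$. Lemma A.1 gives $|\tilde w|\le6^D$ and $|\mathbb E\tilde w(t_x)|\le2/(D\lambda_x)$. The absolute bias is therefore

$$\Big|\sum_xP_{\mathcal T}(x)\bar r(x)\,\mathbb E\tilde w(t_x)\Big|\lesssim\frac N{nD}.$$

For the variance, $\mathbb Es_x\lesssim\lambda_x$ and $\mathbb E(Y_x-\bar r(x))^2\lesssim\mathbb E(1+t_x)^{-1}\le1/\lambda_x$. By independence, $\operatorname{Var}(s_xY_x)\lesssim\lambda_x$. Also,

$$\mathbb E\big(s_xY_x\tilde w(t_x)\big)^2\lesssim36^D(\lambda_x+\lambda_x^2)\Pr[t_x<D]\lesssim36^DD^2\lesssim n^{1/4}.$$

Summing over the independent contexts gives

$$\operatorname{Var}\hat V\lesssim\frac1n+\frac N{n^{7/4}}\lesssim\frac1n+\Big(\frac N{nD}\Big)^2.$$

Chebyshev's inequality, followed by clipping $\hat V$ to $[0,1]$, completes the proof. ∎
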